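\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A polynomial-time approximation scheme for the flow shop\\ with job-dependent storage requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subject of this paper is makespan minimisation in a flow shop where every job holds a job-dependent amount of a limited storage space for as long as it stays in the shop. The problem is strongly NP-hard already for two machines. The paper presents a polynomial-time approximation scheme for any fixed number of machines. The processing times, the storage requirements and the storage capacity are arbitrary, and the capacity is never exceeded. The scheme also covers the classical flow shops with limited intermediate buffers and with blocking. Its main tool is a method of adding logarithmically many covering constraints to a dynamic program at a polynomial cost. It is also shown that, unless P${}={}$NP, no approximation scheme exists for two machines and two storage resources.
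\end{abstract}

\section{Introduction}\label{sec:intro}

A set of jobs $N=\{1,\dots,n\}$ is to be processed on machines $M_1,\dots,M_m$, where $m\ge 2$. Each job $j$ visits the machines in this order and needs $p_j^i$ units of uninterrupted processing on $M_i$. It also has a storage requirement $\omega(j)$. The processing times are positive integers and the storage requirements are nonnegative integers. The sum of the processing times of a job is its \emph{length}. A schedule $\sigma$ gives the time $S_j^i\ge 0$ when job $j$ starts on $M_i$ and the time $D_j^i$ when it departs from $M_i$, where
\[
 S_j^i+p_j^i\le D_j^i \quad (1\le i\le m) \qquad\mbox{and}\qquad D_j^i\le S_j^{i+1}\quad (1\le i<m).
\]
The job occupies $M_i$ during $[S_j^i,D_j^i)$, waits in buffer $i$ during $[D_j^i,S_j^{i+1})$, and is in the shop during $[S_j^1,D_j^m)$. A schedule is feasible if, at all times,
\begin{itemize}
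\item each machine is occupied by at most one job;
\item the total storage requirement of the jobs in the shop is at most $\Omega$;
\item for each $i<m$, the total storage requirement of the jobs in buffer $i$ is at most $\Omega_i$.
\end{itemize}
The capacities are part of the input and may be infinite, and $\omega(j)\le\Omega$ for all $j$. Different machines may process the jobs in different orders. The objective is the makespan $C_{max}(\sigma)=\max_{j}D_j^m$, and its minimum is denoted by $\OPT$. This problem will be called FS($m$).

If all $\Omega_i$ are infinite, nothing is gained by keeping a job on a machine after its processing, and FS($m$) is the flow shop with job-dependent storage requirements \cite{fung2016,zinder2021}. Its most studied case, known as the PP-problem, has $m=2$ and $\omega(j)=p_j^1$ \cite{kononov2012,kononov2022,lin2009}. If instead $\Omega$ is infinite and all $\omega(j)=1$, then FS($m$) is the classical flow shop with limited intermediate buffers \cite{brucker2003,papadimitriou1980}, which for $\Omega_i=0$ becomes the flow shop with blocking. Job-dependent storage arises in the prefetching of media objects \cite{lin2009}, in data gathering networks \cite{berlinska2020}, in supply chains of mineral resources \cite{fung2015}, and in overlapping data transfers with computation \cite{kumar2019}.

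The PP-problem is strongly NP-hard \cite{kumar2019,lin2009}, and some of its instances have no optimal permutation schedule \cite{fung2016,kumar2019}. The research has therefore concentrated on exact and heuristic methods and on particular cases; see \cite{zinder2021} for a classification. Kononov, Memar and Zinder \cite{kononov2022} solve the PP-problem in polynomial time when $\Omega$ is at least $4.5$ times the largest processing time, and show that it is NP-hard when $4.5$ is replaced by any constant below $4$. They name worst-case analysis and efficient algorithms for the general case as directions for further work. In that case storage can force long idle periods, and the optimum without storage, on which their algorithm relies, no longer approximates $\OPT$ closely.

Few approximation results are available. Processing one job at a time gives the ratio $m$. No better ratio seems to have been published for arbitrary storage requirements, or even for the PP-problem. Berli\'nska, Kononov and Zinder \cite{berlinska2021} give a polynomial-time approximation scheme (PTAS) for two machines and unit processing times, in a model where the capacity varies with time. For two machines with an intermediate buffer, Papadimitriou and Kanellakis \cite{papadimitriou1980} prove NP-hardness for every finite positive capacity and obtain the ratio $3/2$ for a buffer that holds one job. For fixed $m$, a PTAS is known when storage is unlimited (Hall \cite{hall1998}) and when jobs may not wait at all (Sviridenko \cite{sviridenko2003}). In neither of these two cases is there a need to control the set of waiting jobs.

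This paper settles the approximability of the general problem. Its main result, proved in Section~\ref{sec:ptas}, is that \emph{FS($m$) has a PTAS for every fixed $m$}. Unless P${}={}$NP, this cannot be strengthened in any of three natural ways. Strong NP-hardness excludes a fully polynomial scheme. If $m$ is part of the input, there is no PTAS even without storage \cite{williamson1997}. Finally, Section~\ref{sec:hard} shows that there is no PTAS for two machines if the jobs need two kinds of storage instead of one.

Standard rounding leaves $O(\log n)$ job types. Recording how many jobs of each type have been started and how many are waiting then takes $n^{O(\log n)}$ states. A polynomial algorithm can afford, on average, only a constant number of bits per type, and rounding the counters this coarsely at every step would accumulate a large error. Section~\ref{sec:dp} overcomes this difficulty in a general setting. It shows that $d$ covering constraints can be added to a dynamic program, with a small total violation, at the cost of a factor $(1/\varepsilon)^{O(d)}$. By comparison, in the usual approximation of Pareto sets \cite{papadimitriou2000} the base of the exponent grows with the input, and the method of Bamas, Li and Rohwedder \cite{bamas2025} admits polynomially many packing constraints but violates them by a non-constant factor. Section~\ref{sec:ptas} then shows that the waiting jobs can be controlled by $O(\log n)$ covering constraints at a time, without extra storage.

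Several known ideas are used along the way. These are linear grouping \cite{fernandez1981}, a randomly shifted dyadic dissection \cite{arora1998}, the enumeration of $O(\log n)$ integers with sum $O(\log n)$ \cite{chekuri2005}, variance reduction by independent sampling as in Maurey's lemma \cite{pisier1981}, and the Hardy--Littlewood maximal inequality.

\section{Inapproximability for two storage resources}\label{sec:hard}

In this section only, there are two storage resources. Each job holds a given amount of each of them while it is in the shop. There are two machines and $\Omega_1=\infty$.

We use the following result of Petrank \cite{petrank1994} on three-dimensional matching. The input consists of three disjoint sets of $q$ elements each, and $r\ge q$ triples with one element from each set. There are constants $B$ and $\gamma>0$ such that, even if every element lies in at most $B$ triples, it is NP-hard to distinguish the inputs with $q$ disjoint triples from those with at most $(1-\gamma)q$ disjoint triples. Note that $r\le Bq$. As in reductions to two-dimensional vector packing \cite{woeginger1997}, the two resources will be used to enforce an equality.

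Number the elements $1,\dots,3q$ and put $v(e)=2^e$. Let $v(\Gamma)$ be the sum of these values over a triple $\Gamma$, let $V$ be their sum over all elements, and let $G=\lceil 5B/\gamma\rceil$. Both capacities equal $16V$, and the jobs are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
job & time on $M_1$ & time on $M_2$ & storage requirements\\
\hline
one for each element $e$ & $1$ & $G$ & $(2V+v(e),\;2V-v(e))$\\
one for each triple $\Gamma$ & $3G$ & $1$ & $(10V-v(\Gamma),\;10V+v(\Gamma))$\\
$r-q$ fillers & $1$ & $3G$ & $(5V,\;5V)$\\
\hline
\end{tabular}
\end{center}
Adding the two requirements shows that two triple jobs are never in the shop together. It also shows that a triple job can share the shop with either one filler or at most three element jobs. Three element jobs fit together with the job $\Gamma$ if and only if their values sum to $v(\Gamma)$, that is, if and only if they form $\Gamma$.

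Suppose that there are $q$ disjoint triples. Group each of them with its three elements, and group each other triple with a filler. Process the groups one after another, the triple job last in its group. The makespan is at most $r(3G+4)$.

Now suppose that at most $(1-\gamma)q$ triples are disjoint, and consider any feasible schedule. Attach an element job or a filler to $\Gamma$ if its second operation overlaps the first operation of $\Gamma$. No job is attached to two triples, because the earlier triple job must pass through $M_2$ before the later one starts. All jobs attached to $\Gamma$ are in the shop when $\Gamma$ starts. Hence their total overlap with the first operation of $\Gamma$, which never exceeds $3G$, is at most $2G$ unless they are a filler or the three elements of $\Gamma$. There are at most $(r-q)+(1-\gamma)q=r-\gamma q$ such exceptional triples. The operations of length $G$ or $3G$ take $3Gr$ units of time on each machine, and they run in parallel for at most $3Gr-\gamma qG$ units. The makespan is therefore at least $3Gr+\gamma qG\ge r(3G+5)$. Since $G$ is a constant, we obtain the following result.

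\begin{theorem}\label{thm:hard}
Unless P${}={}$NP, the two-machine flow shop with two storage resources has no PTAS.
\end{theorem}

\section{Dynamic programming with many covering constraints}\label{sec:dp}

Let $H$ be a power of two. A \emph{node} is an interval $[a2^b,(a+1)2^b)\subseteq[0,H)$ with integers $a,b\ge0$. The nodes form a binary tree. Its root is $[0,H)$, its leaves are the unit intervals, and the children $I_1,I_2$ of an inner node $I$ are its left and right halves. The length of $I$ is $|I|$, and $y^+$ stands for $\max\{y,0\}$. An instance of the \emph{labelling problem} specifies
\begin{itemize}
\item for each node, a set of at most $\Lambda$ labels;
\item for each inner node $I$, the allowed triples of labels of $I$, $I_1$ and $I_2$;
\item for each label, a rational cost of any sign and a demand vector in $\mathbb{Q}_{\ge0}^d$;
\item for each label of a leaf, a supply vector in $\mathbb{Q}_{\ge 0}^d$ whose coordinates sum to at most $1$.
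\end{itemize}
A \emph{labelling} $z$ of $I$ assigns labels to all nodes $J\subseteq I$ using only allowed triples. Let $\cost(z,J)$ and $r(z,J)$ be the cost and the demand vector of the label of $J$, and let $X(z,J)$ be the total supply of the leaves in $J$. The value of $z$ is its cost plus its unmet demand:
\[
 \val(z)=\sum_{J\subseteq I}\Bigl(\cost(z,J)+\sum_{t=1}^d\bigl(r_t(z,J)-X_t(z,J)\bigr)^+\Bigr).
\]
Coordinate $t$ is \emph{demanded} at $J$ if $r_t(z,J)>0$. A labelling of the root is \emph{simple} if, for each $t$, the nodes at which $t$ is demanded are pairwise disjoint.

The algorithm below never rounds a supply vector. It keeps the labellings that are best for a small family of quadratic objectives. Fix $\delta\in(0,1/2]$ such that $1/\delta$ is an integer, and let
\[
 L=\frac5\delta,\qquad u(I)=\frac{\delta|I|}{d},\qquad x(z)=\frac{X(z,I)}{u(I)}\quad\mbox{for a labelling $z$ of $I$}.
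\]
A \emph{test} is a pair $(\nu,c)\in\mathbb{Z}_{\ge0}^d\times\mathbb{Z}^d$ for which there are positive integers $a_1,\dots,a_d$ with
\begin{equation}\label{eq:test}
 \sum_t a_t\le Ld\qquad\mbox{and}\qquad \nu_t,\,|c_t|\le 10a_t^{34}\quad\mbox{for all }t.
\end{equation}
There are $\binom{Ld}{d}\le (eL)^d$ such vectors $a$, and each has $\prod_t a_t\le L^d$. Hence there are $L^{O(d)}$ tests, and they can be listed in time $L^{O(d)}$. Throughout, $\kappa_t=(3/4)^{\nu_t}$. The \emph{score} of a labelling $z$ of $I$ in a test is
\[
 \frac{\val(z)}{u(I)}+\min_{0\le\xi\le x(z)}\ \sum_t\kappa_t(c_t-\xi_t)^2 .
\]
The minimum is attained when each $\xi_t$ is the point of $[0,x_t(z)]$ nearest to $c_t$. In particular, coordinates with $c_t=0$ contribute nothing.

\begin{algorithm}[H]
\caption{}\label{alg:dp}
\begin{algorithmic}[1]
\FOR{each node $I$, from the leaves to the root, and each label $\ell$ of $I$}
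\IF{$I$ is a leaf}
\STATE the only candidate is the labelling that assigns $\ell$ to $I$;
\ELSE
\STATE form a candidate from $\ell$, $z_1$ and $z_2$ for every allowed triple $(\ell,\ell_1,\ell_2)$, every $z_1\in\mathcal L(I_1,\ell_1)$ and every $z_2\in\mathcal L(I_2,\ell_2)$;
\ENDIF
\STATE for each test, put a candidate of minimum score (if any exists) in the list $\mathcal L(I,\ell)$;
\ENDFOR
\RETURN a labelling of minimum value in the lists of the root, if they are not all empty.
\end{algorithmic}
\end{algorithm}

The following standard consequence of the maximal inequality is used in this section and in the next one.

\begin{lemma}\label{lem:max}
Let $\varphi:\mathbb Z\to\mathbb R_{\ge0}$ have finite support and sum $F$. Let $\varphi^*(\tau)$ be the largest average of $\varphi$ over an interval of integers containing $\tau$. Then the sum of $\sqrt{\varphi^*(\tau)}$ over any set of at most $H$ integers is at most $3\sqrt{HF}$.
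\end{lemma}
\begin{proof}
For $y>0$, the finite set $\{\tau:\varphi^*(\tau)>y^2\}$ is covered by intervals on which the average exceeds $y^2$. In a minimal such cover no point lies in three intervals, so the set has at most $2F/y^2$ points. The sum is thus at most $\int_0^\infty\min\{H,2F/y^2\}\,dy=2\sqrt{2HF}$.
\end{proof}

Fix a simple labelling $z^*$. From now on, the word ``demanded'' refers to $z^*$, and $\mathcal L(I)$ is the list for the label that $z^*$ assigns to $I$. By induction, these lists are nonempty. Let
\[
 A_t(I)=1+\max_{J\supseteq I}\frac{X_t(z^*,J)}{u(J)},
\]
and call $I$ \emph{regular} if $\sum_t\lceil\sqrt{A_t(I)}\,\rceil\le Ld$. All descendants of an irregular node are irregular. Apply Lemma~\ref{lem:max} to each coordinate of the leaf supplies, multiplied by $d/\delta$, and then apply the Cauchy--Schwarz inequality. This gives
\[
 \sum_{\text{leaves }I}\ \sum_t\bigl\lceil\sqrt{A_t(I)}\,\bigr\rceil\le 2dH+3\sqrt{H\cdot d\cdot\frac{dH}{\delta}}\le\frac{5dH}{\sqrt\delta}.
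\]
Consequently, at most $\sqrt\delta H$ leaves are irregular.

Let $x(I)$ be the total supply of the \emph{regular} leaves of $I$ in $z^*$, divided by $u(I)$. Then $x(I)=\frac12(x(I_1)+x(I_2))$ and $1+x_t(I)\le A_t(I)$. Let $U(I)$ be the set of coordinates demanded at proper ancestors of $I$. Define
\begin{align*}
 W(I)&=\sum_{J\subseteq I}\Bigl(\cost(z^*,J)+\sum_{t\text{ demanded at }J}\Bigl[\bigl(r_t(z^*,J)-u(J)x_t(J)\bigr)^++14u(J)\sqrt{1+x_t(J)}\Bigr]\Bigr),\\
 \Psi(\kappa,c,x)&=\kappa(c-x)^2+4\kappa+8\sqrt{1+x}.
\end{align*}
A pair of integers $(\nu_t,c_t)$ with $\nu_t\ge0$ is \emph{admissible} at $I$ if
\[
 (4/3)^{\nu_t}\le\tfrac43A_t(I)^2\qquad\mbox{and}\qquad |c_t|\le 8^{\nu_t}A_t(I).
\]
A pair admissible at $I$ is admissible at the children of $I$. Since $8<(4/3)^8<10$, it satisfies $\nu_t,|c_t|\le 10A_t(I)^{17}$. So at a regular node any collection of admissible pairs, completed by pairs $(0,0)$, satisfies (\ref{eq:test}) and is a test.

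\begin{lemma}\label{lem:main}
Let $I$ be a node and let $(\nu_t,c_t)$, $t\in U(I)$, be admissible at $I$. Then there are $z\in\mathcal L(I)$ and $0\le\xi\le x(z)$ such that
\begin{equation}\label{eq:claim}
 \frac{\val(z)}{u(I)}+\sum_{t\in U(I)}\kappa_t(c_t-\xi_t)^2\le\frac{W(I)}{u(I)}+\sum_{t\in U(I)}\Psi(\kappa_t,c_t,x_t(I)).
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $|I|$.

\textbf{Case 1: $I$ is irregular.} Here $x(J)=0$ for all $J\subseteq I$, so $W(I)$ is at least the sum of all costs and demands of $z^*$ within $I$. Induction over the subtree shows that the labelling kept for the zero test has value at most this sum. Take this labelling and $\xi=0$.

\textbf{Case 2: $I$ is a regular leaf.} Take the only member of $\mathcal L(I)$ and $\xi=x(I)$.

\textbf{Case 3: $I$ is a regular inner node.} The given pairs form a test, so it suffices to find a \emph{candidate} that satisfies (\ref{eq:claim}). Write $x=x(I)$ and $x^i=x(I_i)$. As $z^*$ is simple, $U=U(I_1)=U(I_2)$ is the disjoint union of $U(I)$ and the set of coordinates demanded at $I$. Give each of the latter the admissible pair $(0,\lceil x_t\rceil)$. We will find $z_i\in\mathcal L(I_i)$ and $0\le\xi^i\le x(z_i)$, $i=1,2$, such that $\xi=\frac12(\xi^1+\xi^2)$ satisfies
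\begin{equation}\label{eq:pair}
 \frac{\val(z_1)+\val(z_2)}{u(I)}+\sum_{t\in U}\kappa_t(c_t-\xi_t)^2\le\frac{W(I_1)+W(I_2)}{u(I)}+\sum_{t\in U}\Psi(\kappa_t,c_t,x_t).
\end{equation}
This is enough. Indeed, the candidate $z$ formed from $z_1$ and $z_2$ has $x(z)\ge\xi$. For a coordinate $t$ with demand $r_t>0$ at $I$,
\[
 \Bigl(\frac{r_t}{u(I)}-x_t(z)\Bigr)^+-\Bigl(\frac{r_t}{u(I)}-x_t\Bigr)^+\le(c_t-\xi_t)^+\le\frac14+(c_t-\xi_t)^2,
\]
and $\frac14+\Psi(1,c_t,x_t)\le14\sqrt{1+x_t}$. Thus (\ref{eq:pair}) implies (\ref{eq:claim}).

Partition $U$ into $U_0=\{t\in U:\kappa_t(1+x_t)^2\le1\}$ and $U_1=U\setminus U_0$, and put $s_t=c_t-x_t$. The pairs of $U_0$ will be passed to the children unchanged. The pairs of $U_1$ will get a smaller weight and a new centre.

\medskip\noindent\textbf{(a) A distribution for each child.}
Fix $i\in\{1,2\}$ and consider the compact set of all points $(z,\eta)$ with $z\in\mathcal L(I_i)$ and $0\le\eta\le x(z)$. On this set define $\theta_t=x^i_t-\eta_t$ and
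\[
 F=\frac{\val(z)}{u(I_i)}+\sum_{t\in U_0}\kappa_t(c_t-\eta_t)^2+\sum_{t\in U_1}\kappa_t\bigl(2s_t\theta_t+\tfrac12\theta_t^2\bigr).
\]
Choose a probability distribution $\mu_i$ on this set that minimises
\[
 G_i=\E F+\frac12\sum_{t\in U_1}\kappa_t\bar\theta_t^{\,2},\qquad\mbox{where }\bar\theta_t=\E\theta_t.
\]
A minimiser with finite support exists by compactness and Carath\'eodory's theorem. With $\bar\theta$ now fixed, let $F'=F+\sum_{t\in U_1}\kappa_t\bar\theta_t\theta_t$. Mixing $\mu_i$ with a small mass at any point cannot decrease $G_i$. Taking the derivative with respect to this mass gives
\begin{equation}\label{eq:first}
 F'(z,\eta)\ge\E F'\ge G_i\qquad\mbox{for every point }(z,\eta).
\end{equation}
In particular, every point in the support of $\mu_i$ minimises $F'$. We claim that
\begin{equation}\label{eq:mean}
 -|s_t|\le\bar\theta_t\le x^i_t\qquad\mbox{for }t\in U_1.
\end{equation}
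The upper bound holds since $\eta\ge0$. If $\bar\theta_t<0$, some point of the support has $\theta_t\le\bar\theta_t<0$. At this point $\eta_t>0$, so $\theta_t$ can be increased. Hence the derivative $\kappa_t(2s_t+\bar\theta_t+\theta_t)$ of $F'$ with respect to $\theta_t$ is nonnegative there, which gives $\bar\theta_t\ge-s_t$.

\medskip\noindent\textbf{(b) A bound on $G_i$.}
For $t\in U_1$, let $\nu_t'=\nu_t+1$ and $\kappa'_t=\frac34\kappa_t$, and let $c_t'$ be an integer nearest to $x^i_t+\frac23(2s_t+\bar\theta_t)$. This pair is admissible at $I_i$. Indeed, $(4/3)^{\nu_t}<(1+x_t)^2\le A_t(I)^2$, and (\ref{eq:mean}) together with $x_t^i\le2x_t$ gives
\[
 |c_t'|\le 2|s_t|+\tfrac53x_t^i+\tfrac12\le2|c_t|+6(1+x_t)\le8^{\nu_t+1}A_t(I).
\]
The numbers $\frac32(c'_t-x^i_t)$ and $2s_t+\bar\theta_t$ differ by at most $\frac34$, and $\frac34|\theta_t|-\frac14\theta_t^2\le1$. Therefore, at every point,
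\[
 \kappa_t\bigl((2s_t+\bar\theta_t)\theta_t+\tfrac12\theta_t^2\bigr)
 \le\kappa_t\bigl(\tfrac32(c_t'-x_t^i)\theta_t+\tfrac34\theta_t^2+1\bigr)
 =\kappa'_t(c'_t-\eta_t)^2-\kappa'_t(c'_t-x^i_t)^2+\kappa_t .
\]
Apply the induction hypothesis at $I_i$ to the old pairs on $U_0$ and the new pairs on $U_1$, and substitute the resulting point into (\ref{eq:first}). As $\kappa_t+4\kappa_t'=4\kappa_t$, we get
\begin{equation}\label{eq:G}
 G_i\le\frac{W(I_i)}{u(I_i)}+\sum_{t\in U_0}\Psi(\kappa_t,c_t,x^i_t)+\sum_{t\in U_1}\Bigl(4\kappa_t+8\sqrt{1+x_t^i}\Bigr).
\end{equation}

\medskip\noindent\textbf{(c) Combining the children.}
Draw $(z_1,\xi^1)$ and $(z_2,\xi^2)$ independently from $\mu_1$ and $\mu_2$, and write $\theta^i=x^i-\xi^i$. For $t\in U_0$, convexity gives $(c_t-\xi_t)^2\le\frac12\sum_i(c_t-\xi_t^i)^2$. For $t\in U_1$ we have $c_t-\xi_t=s_t+\frac12(\theta_t^1+\theta_t^2)$. By independence, $\E(\theta^1_t\theta^2_t)\le\frac12\sum_i(\E\theta^i_t)^2$, and so
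\[
 \E(c_t-\xi_t)^2\le s_t^2+\frac12\sum_{i=1}^2\Bigl(2s_t\,\E\theta^i_t+\tfrac12\E\bigl[(\theta^i_t)^2\bigr]+\tfrac12(\E\theta^i_t)^2\Bigr).
\]
Since $u(I)=2u(I_i)$, the expectation of the left-hand side of (\ref{eq:pair}) is at most
\begin{equation}\label{eq:exp}
 \tfrac12(G_1+G_2)+\sum_{t\in U_1}\kappa_ts_t^2 .
\end{equation}
Put $\Delta_t=\frac12(x_t^1-x_t^2)$. The inequality $\frac12(\sqrt{1+y}+\sqrt{1-y})\le1-y^2/8$, valid for $|y|\le1$, gives
\[
 \frac12\sum_{i=1}^2 8\sqrt{1+x_t^i}\le8\sqrt{1+x_t}-\frac{\Delta_t^2}{(1+x_t)^{3/2}}.
\]
Also $\frac12\sum_i(c_t-x_t^i)^2=s_t^2+\Delta_t^2$, and $\kappa_t\le(1+x_t)^{-3/2}$ for $t\in U_0$. Hence, when (\ref{eq:G}) is substituted into (\ref{eq:exp}), every $t\in U$ contributes at most $\Psi(\kappa_t,c_t,x_t)$. Thus (\ref{eq:pair}) holds in expectation, and therefore for some outcome.
\end{proof}

\begin{theorem}\label{thm:dp}
For every simple labelling $z^*$, Algorithm~\ref{alg:dp} returns a labelling of value at most $\val(z^*)+21\sqrt\delta H$. Its running time is $(1/\delta)^{O(d)}$ times a polynomial in $H$, $\Lambda$ and the encoding length of the data.
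\end{theorem}
\begin{proof}
Each list has $L^{O(d)}$ members, which gives the running time. By Lemma~\ref{lem:main} at the root, the returned value is at most $W([0,H))$. Since $z^*$ is simple, ignoring the irregular leaves increases its unmet demand by at most $\sqrt\delta H$. For the same reason, summation over all pairs $(t,J)$ with $t$ demanded at $J$ gives $\sum u(J)\le\delta H$ and $\sum u(J)x_t(J)\le H$. By the Cauchy--Schwarz inequality,
\[
 14\sum u(J)\sqrt{1+x_t(J)}\le14\sqrt{\delta H\cdot2H}\le20\sqrt\delta H. \qedhere
\]
\end{proof}

\section{Polynomial-time approximation scheme}\label{sec:ptas}

Fix $m$ and an integer $k\ge3$ that determines the accuracy, and assume $n\ge2$. Rescale time so that the total length of all jobs is $P=kmn$. Then $\OPT\ge P/m$. Three properties of FS($m$) will be used.
\begin{enumerate}
\item[(P1)] A schedule stays feasible when jobs are deleted, or when processing times or storage requirements are decreased. A job can be appended at the end of a schedule, increasing the makespan by its length.
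\item[(P2)] Increasing one $p_j^i$ by $\Delta$ increases the optimum by at most $\Delta$. To see this, add $\Delta$ to all start and departure times greater than $S_j^i$. The order of all these times is unchanged.
\item[(P3)] If the processing times are integers, some optimal schedule is integral. To see this, round all times down. During $[\tau,\tau+1)$ each job is then where it used to be just before $\tau+1$.
\end{enumerate}

\subsection{Rounding}

Jobs are of the same \emph{type} if they have the same processing times and the same storage requirement. For a type $t$, let $n_t$ be the number of its jobs, $p_t^i$ their processing times, $p_t$ their length and $\omega_t$ their storage requirement.

\begin{lemma}\label{lem:round}
In polynomial time, one can set aside jobs of total length at most $2P/k$ and increase the data of the other jobs so that the resulting instance has
\begin{itemize}
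\item $T\le2k(km)^m(\lceil\log_2n\rceil+1)$ types;
\item integer processing times with $p_t\le km^2p_t^i$ for all $t$ and $i$, and $\sum_t n_tp_t\le 2P$;
\item optimal makespan $\OPT'\le\OPT+3P/k$.
\end{itemize}
\end{lemma}
\begin{proof}
For a job $j$ of length $P_j$, let $\gamma_j\ge1$ be the smallest power of two with $km\gamma_j\ge P_j$. Round each processing time of $j$ up to one of $\gamma_j,2\gamma_j,\dots,km\gamma_j$. The total increase is at most $\sum_jm\gamma_j\le mn+2P/k=3P/k$, and (P2) applies. Since $\gamma_j<2n$, the jobs fall into at most $(km)^m(\lceil\log_2n\rceil+1)$ classes with identical processing times.

Consider a class of $n'\ge k$ jobs. Sort it by non-increasing storage requirement and cut it into at most $2k$ groups of $\lfloor n'/k\rfloor$ jobs, the last group possibly smaller. Set the first group aside. In each other group, raise all requirements to the largest one in the group. The optimum does not increase, because each group can take the places of the preceding group in any schedule.
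\end{proof}

We now work with the rounded instance. Let $H$ be the power of two with $4P\le H<8P$. The interval $[\tau,\tau+1)$ is called \emph{slot} $\tau$. A \emph{queue} is a pair $q=(t,i)$ with $i<m$; it stands for the jobs of type $t$ in buffer $i$. We write $p_q=p_t$ and $\omega_q=\omega_t$, and use the following notation:
\[
 Q=(m-1)T,\qquad K=3k,\qquad\rho=2km^3.
\]
For a node $I$, let $g_q(I)$ be the largest power of two not exceeding $\max\{1,|I|/(k^3Qp_q)\}$. Then $g_q(I)$ divides $g_q(J)$ whenever $I\subseteq J$, and
\begin{equation}\label{eq:g}
 p_q\bigl(g_q(I)-1\bigr)\le\frac{|I|}{k^3Q},\qquad \frac1{g_q(I)}\le\min\Bigl\{1,\frac{2k^3Qp_q}{|I|}\Bigr\}.
\end{equation}
Let $\mathcal W$ consist of $0$ and all powers of $1+1/(2K\log_2H)$ that lie between $1$ and $\sum_tn_t\omega_t$.

\subsection{Plans}

Each queue is divided into a \emph{front}, which holds at most $K$ jobs and is tracked exactly, and a \emph{stock}, which is tracked approximately. The \emph{state} of a slot records the number of jobs in each front. For each machine, it records either that the machine is empty or the following data about its occupant:
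\begin{itemize}
\item its type;
\item its \emph{age}, that is, the number of slots (at most $H$) that it has spent on the machine, including the present one;
\item whether it came from a stock (never on $M_1$), and whether it will go to a stock (never on $M_m$).
\end{itemize}
The states of slots $\tau-1$ and $\tau$ are \emph{consistent} if two conditions hold. First, on each machine, either the occupant stays and only its age changes, growing by one, or the old occupant (if any) \emph{departs} with age at least its processing time and the new occupant (if any) \emph{starts} with age one. These events belong to slot $\tau$. A departure to a stock is a \emph{deposit}, and a start from a stock is a \emph{withdrawal}. Second, the front of $(t,i)$ changes by the number of departures of type $t$ from $M_i$ that are not deposits, minus the number of starts of type $t$ on $M_{i+1}$ that are not withdrawals. The stay of one occupant on one machine is a \emph{visit}.

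For each queue, the horizon $[0,H)$ will be partitioned into nodes called its cells, and a constant amount of storage will be reserved for the stock throughout a cell. Fix integers $0\le s<H/2$ and $0\le C\le2P$. A label of a node $I=[\alpha,\beta)$ consists of the following.
\begin{enumerate}
\item[(L1)] A left and a right state, which describe slots $\alpha-1$ and $\beta-1$.
\item[(L2)] For each queue, one of the statuses \emph{split}, \emph{cell} and \emph{closed}. If $q$ has the second status, we say that $I$ is a cell of $q$.
\item[(L3)] For each queue that is not closed, a left and a right stock level $h_q$ and $h'_q$. If $I$ is a cell of $q$, also a planned number of withdrawals $e_q\le h_q$. All these numbers are nonnegative multiples of $g_q(I)$, and
\begin{equation}\label{eq:size}
 \sum_{q\text{ not closed}}\frac{h_q+h_q'}{g_q(I)}\le48k^4\rho\,Q.
\end{equation}
\item[(L4)] Loads $\lambda_1,\dots,\lambda_{m-1}\in\mathcal W$.
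\end{enumerate}
The \emph{reservation} of a cell $I$ of $q$ is $R_q(I)=\max\{h_q,\,h_q'+e_q\}$. A \emph{plan} is an assignment of labels to all nodes that obeys the following rules.

\emph{Root.} In both states all machines and fronts are empty. No queue is closed. All stock levels and loads are zero.

\emph{Inner node $I$.} The left state of $I_1$ is that of $I$, the right state of $I_2$ is that of $I$, and the right state of $I_1$ is the left state of $I_2$. A queue is closed at a child if and only if it is not split at $I$. The stock levels of a queue that is split at $I$ agree in the same way as the states. For each child $J$ and each $i<m$,
\begin{equation}\label{eq:load}
 \lambda_i(J)\ge\lambda_i(I)+\sum_{q=(t,i):\ J\text{ is a cell of }q}\omega_qR_q(J).
\end{equation}

\emph{Leaf $[\tau,\tau+1)$.} No queue is split, and the two states are consistent. In the right state all machines are empty unless $s\le\tau<s+C$. In the same state, for each $i<m$, the sum of $\lambda_i$ and the storage requirement of the fronts in buffer $i$ is at most $\Omega_i$. The total of these $m-1$ sums and of the storage requirements of the occupants of the machines is at most $\Omega$.

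\medskip
In a plan, the cells of a queue partition $[0,H)$. The first cell has left level zero, and the right level of each cell is the left level of the next one. Let $N_t$ be the number of starts of type $t$ on $M_1$. Let $\inn_q(I)$ and $\out_q(I)$ be the numbers of deposits and withdrawals of $q$ in $I$. The rules do not tie these numbers to $n_t$ or to the stock levels. The discrepancies are charged in the \emph{penalty} of the plan:
\begin{equation}\label{eq:pen}
 \Pi=\sum_tp_t(n_t-N_t)^++\sum_qp_q\sum_{\text{cells $I$ of }q}\Bigl[\inn_q-e_q+(R_q-h_q-\inn_q)^++(e_q-\out_q)^+\Bigr],
\end{equation}
where all quantities in the brackets refer to $I$.

\begin{lemma}\label{lem:sound}
A plan with penalty $\Pi$ can be converted in polynomial time into a feasible schedule for the rounded instance with makespan at most $C+\Pi$.
\end{lemma}
\begin{proof}
The states define visits within $[s,s+C)$, each at least as long as its processing time. For every queue $q=(t,i)$, we link departures of type $t$ from $M_i$ to simultaneous or later starts of type $t$ on $M_{i+1}$.

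The front is empty at both ends of the horizon and its size is never negative. So the events other than deposits and withdrawals can all be linked in chronological order. The number of these links that wait during a slot equals the size of the front.

For the stock, scan the cells of $q$ from left to right; the index $q$ is omitted. We maintain a pool of deposits made in earlier cells. At the beginning of a cell the pool has $h-b$ members, where $b\ge0$, and initially $b=0$. In each cell do the following.
\begin{enumerate}
\item Remove $\min\{e,h-b\}$ deposits from the pool, and link as many of them as possible to withdrawals of this cell.
\item Add $\min\{R-h,\inn\}$ deposits of this cell to the pool.
\item If the pool has more than $h'$ members, discard the excess.
\end{enumerate}
A link that waits during a slot of the cell uses a deposit that was in the pool at the beginning of the cell or was added in step 2. Hence there are at most $R$ such links.

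Step 1 removes $e-a$ deposits, where $0\le a\le b$ because $e\le h$. Put $w=(R-h-\inn)^+$. After step 2 the pool has $R-e-(b-a)-w\ge h'-(b-a)-w$ members, so the next value of $b$ is at most $b-a+w$. Summing over the cells gives $\sum a\le\sum w$. The cell creates $\min\{e-a,\out\}\ge e-a-(e-\out)^+$ links. Therefore the number of unlinked deposits of $q$ is at most the inner sum in (\ref{eq:pen}).

Follow the links from each visit to $M_1$. The resulting chains are disjoint, and each of them either reaches $M_m$ or ends in an unlinked deposit. Assign as many jobs of each type as possible to the chains of that type that reach $M_m$, and delete all other visits. By (\ref{eq:load}), the load $\lambda_i$ of a leaf covers the reservations in buffer $i$ of all cells that contain this leaf. The leaf rule thus shows that the partial schedule is feasible. The number of unassigned jobs of type $t$ is at most $(n_t-N_t)^+$ plus the number of unlinked deposits of type $t$. So the unassigned jobs have total length at most $\Pi$. Move the schedule $s$ units earlier and append these jobs.
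\end{proof}

\begin{lemma}\label{lem:complete}
For $C=\OPT'$ and some $s$, there is a plan with penalty at most $700mP/k$.
\end{lemma}
\begin{proof}
Take an integral optimal schedule and delay it by $s$, where $0\le s<H/2$ will be chosen at the end. As $\OPT'\le2P\le H/2$, slots $-1$ and $H-1$ are empty. Let $x_q(\tau)$ be the number of jobs in queue $q$ during slot $\tau$.

\medskip\noindent\textbf{(a) Freeing some storage.}
Jobs of one type are interchangeable, so we may assume that each queue operates as a stack. (If a job arrives and a job leaves at the same time, the arrival is handled first.) Each job then has a fixed height in each of its $m-1$ stacks, and the heights occupied during slot $\tau$ are $1,\dots,x_q(\tau)$. For each $q=(t,i)$, choose a residue modulo $k$, independent of $s$, such that at most $n_t/k$ jobs have their height in $q$ congruent to it. Delete these jobs from the schedule. The total deleted length is at most $2mP/k$. The new queue sizes $\tilde x_q$ satisfy $\tilde x_q\le x_q-\lfloor x_q/k\rfloor$, and hence
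\begin{equation}\label{eq:slack}
 \tilde x_q(\tau)+\lfloor \tilde x_q(\tau)/k\rfloor\le x_q(\tau).
\end{equation}
Let the front have size $\min\{\tilde x_q,K\}$ and the stock size $y_q=(\tilde x_q-K)^+$. From one slot to the next, $\tilde x_q$ changes by at most one. Declare a departure to be a deposit if $y_q$ increases at that time, and a start to be a withdrawal if $y_q$ decreases. This defines consistent states for all slots.

\medskip\noindent\textbf{(b) Cells and stock levels.}
For $I=[\alpha,\beta)$ write $Y_q(I)=y_q(\alpha-1)$ and $f_q(I)=\inn_q(I)+\out_q(I)$. The cells of $q$ are the maximal nodes among those $I$ that are leaves or satisfy $f_q(I)\le Y_q(I)/K$. The queue is split above its cells and closed below them. Every cell has $\out_q\le Y_q$. If $q$ is split at $J=[\alpha,\beta)$, then $Y_q(J)<Kf_q(J)$, so
\begin{equation}\label{eq:split}
 y_q(\tau-1)\le(K+1)f_q(J)\le 4kf_q(J)\qquad\mbox{for }\alpha\le\tau\le\beta.
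\end{equation}
For the midpoint $\tau$ of such a node $J$, let $\hat y_q(\tau)$ be $y_q(\tau-1)$ rounded down to a multiple of $g_q(J)$. Put $\hat y_q(0)=\hat y_q(H)=0$. At a node $[\alpha,\beta)$ where $q$ is not closed, set $h_q=\hat y_q(\alpha)$ and $h_q'=\hat y_q(\beta)$. At a cell $I$, let $e_q$ be $\min\{h_q,\out_q(I)\}$ rounded down to a multiple of $g_q(I)$.

We check (\ref{eq:size}), which is trivial at the root, for a node $I$ with parent $J$. Apart from the first deposit and the last withdrawal of $q$ in $J$, each event counted by $f_q(J)$ belongs to a visit contained in $J$. A visit of type $t$ has at most two such events and lasts at least $p_t/(km^2)$ slots. Hence $\sum_qp_q(f_q(J)-2)^+\le\rho|J|$. By (\ref{eq:g}) and (\ref{eq:split}), the left-hand side of (\ref{eq:size}) is at most
\[
 8k\sum_q\frac{f_q(J)}{g_q(I)}\le8k\,(2Q+4k^3\rho Q)\le48k^4\rho\,Q.
\]

\medskip\noindent\textbf{(c) The capacities.}
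Consider a cell $[\alpha,\beta)$ of $q$ and omit the index $q$. Since $h\le Y$ and $h'+e\le y(\beta-1)+\out=Y+\inn$,
\begin{equation}\label{eq:R}
 R\le Y+\inn.
\end{equation}
We claim that, in every slot $\tau$ of the cell,
\begin{equation}\label{eq:cap}
 \min\{\tilde x(\tau),K\}+(1+1/K)R\le x(\tau).
\end{equation}
This is clear if $R=0$, so let $R>0$. If the cell is a leaf, then $y(\tau-1)$ or $y(\tau)$ is positive, and $R\le y(\tau)+1$. Otherwise $f\le Y/K$. Then $Y>0$ and $y(\tau)\ge Y-\out\ge(1-1/K)Y>0$, and so $R\le y(\tau)+f\le y(\tau)K/(K-1)$. In both cases $\tilde x(\tau)=K+y(\tau)$ and
\[
 \Bigl(1+\frac1K\Bigr)R\le\frac{K+1}{K-1}\,y(\tau)+2\le y(\tau)+\frac{y(\tau)}k+2\le y(\tau)+\Bigl\lfloor\frac{\tilde x(\tau)}k\Bigr\rfloor .
\]
Now (\ref{eq:cap}) follows from (\ref{eq:slack}).

Define the loads from the root downwards by rounding the right-hand side of (\ref{eq:load}), when it is positive, up to a power of $1+1/(2K\log_2H)$. Along a path to a leaf, these roundings amount to a factor of at most $e^{1/(2K)}\le1+1/K$. By (\ref{eq:cap}), the load and the fronts of each buffer together need no more storage than this buffer holds in the same slot of the optimal schedule. So all loads lie in $\mathcal W$ and the leaf rule holds. We have constructed a plan.

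\medskip\noindent\textbf{(d) The penalty.}
The first sum in (\ref{eq:pen}) is the deleted length. In each cell, $(e-\out)^+=0$, and $(R-h-\inn)^+\le Y-h$ by (\ref{eq:R}). Moreover, $\out\le Y$ implies $\out-e\le(Y-h)+g-1$. Each queue has as many deposits as withdrawals in total. The left endpoints of its cells, other than $0$, are the midpoints $\tau_J$ of the nodes $J$ at which it is split. Therefore (\ref{eq:g}) gives
\begin{equation}\label{eq:Z}
 \Pi\le\frac{2mP}k+\frac H{k^3}+2Z,\qquad\mbox{where}\quad Z=\sum_q\ \sum_{J:\ q\text{ is split at }J}\min\Bigl\{p_qy_q(\tau_J-1),\frac{|J|}{k^3Q}\Bigr\}.
\end{equation}

Choose $s$ uniformly at random from $\{0,\dots,H/2-1\}$. In the rest of the proof, time is measured from the beginning of the schedule, so that $y_q$ is fixed and the nodes move. Let $\varphi_q(\tau)=p_q|y_q(\tau)-y_q(\tau-1)|$. The total of all values of all these functions is at most $2m\sum_tn_tp_t\le mH$.

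Fix $q$ and one of the at most $H$ integers $\tau$ with $v=p_qy_q(\tau-1)>0$. For each power of two $l$, the point $\tau$ is the midpoint of a node of length $l$ with probability at most $2/l$. If $q$ is split at this node, then (\ref{eq:split}) gives $v\le4kl\varphi_q^*(\tau)$, that is, $l\ge l_0=v/(4k\varphi^*_q(\tau))$. A minimum of two numbers is at most their geometric mean. So the expected contribution of $q$ and $\tau$ to $Z$ is at most
\[
 \sum_{l\ge l_0}\frac2l\sqrt{\frac{vl}{k^3Q}}\le7\sqrt{\frac{v}{l_0k^3Q}}=\frac{14}k\sqrt{\frac{\varphi_q^*(\tau)}Q},
\]
where $l$ runs over powers of two. Sum over $\tau$ using Lemma~\ref{lem:max}, and then over $q$ using the Cauchy--Schwarz inequality. This gives $\E Z\le42\sqrt m\,H/k$, and some $s$ attains this bound. Since $H<8P$, (\ref{eq:Z}) yields $\Pi\le(2m+1+672\sqrt m)P/k\le700mP/k$.
\end{proof}

\begin{lemma}\label{lem:find}
Let $s$ and $C$ be such that a plan exists. A plan whose penalty exceeds the minimum by at most $P/k$ can be found in time $k^{O(T)}$ times a polynomial in the input size.
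\end{lemma}
\begin{proof}
The rules concern only single labels and triples of labels, so the plans are the labellings of the root in the sense of Section~\ref{sec:dp}. There are at most $(4TH+1)^m(K+1)^Q$ states and $3^Q$ choices in (L2). After division by $g_q(I)$, the numbers in (L3) are at most $3Q$ nonnegative integers with sum at most $96k^4\rho Q$, which leaves $k^{O(Q)}$ choices. The size of $\mathcal W$ is polynomial in $k$ and the input size. Thus the number of labels is $k^{O(T)}$ times a polynomial.

It remains to express $\Pi$ by costs, supplies and demands. Use $d=T+2Q$ coordinates, one for each kind of event counted in (\ref{eq:pen}): the starts of type $t$ on $M_1$, the deposits of $q$, and the withdrawals of $q$. A visit \emph{serves} a coordinate if its start or its departure is an event of that kind. A visit serves at most two coordinates, and they can be read from the state of any of its slots. In each of its first $p_t^i$ slots, a visit of type $t$ to $M_i$ supplies $p_t/p_t^i$ to every coordinate that it serves. The total supply of a slot is at most $2m\cdot km^2=\rho$.

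A whole visit supplies exactly $p_t$ to each coordinate that it serves. Hence, for any node $I$ and any coordinate,
\[
 p_t\cdot(\mbox{number of events in }I)=(\mbox{supply in }I)+\chi .
\]
The correction $\chi$ comes only from the visits present in the two states of $I$, and it is determined by these states. So a term $p_t(a-\mbox{number of events in }I)^+$, where $a$ is determined by the label of $I$, is the unmet part of the demand $(p_ta-\chi)^+$. All positive parts in (\ref{eq:pen}) have this form, with $I$ the root or a cell. The other terms are costs: $p_q$ at each leaf with a deposit of $q$, and $-p_qe_q$ at each cell of $q$.

After dividing all costs, supplies and demands by $\rho$, we obtain a labelling problem in which each plan has value $\Pi/\rho$. Every plan is simple, because the cells of a queue are disjoint. Apply Theorem~\ref{thm:dp} with $\delta=(168k\rho)^{-2}$. The error in the penalty is at most $21\sqrt\delta H\rho\le P/k$, and $(1/\delta)^{O(d)}=k^{O(T)}$.
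\end{proof}

\subsection{The scheme}

\begin{algorithm}[H]
\caption{}\label{alg:ptas}
\begin{algorithmic}[1]
\STATE Set $k=\lceil706m^2/\varepsilon\rceil$ and round the instance as in Lemma~\ref{lem:round}.
\FOR{all integers $0\le s<H/2$ and $0\le C\le2P$}
\STATE run Algorithm~\ref{alg:dp} on the labelling problem of Lemma~\ref{lem:find};
\STATE if it returns a plan, convert the plan into a schedule as in Lemma~\ref{lem:sound};
\ENDFOR
\STATE Take the shortest schedule found, restore the original data, and append the jobs set aside in line 1.
\RETURN the resulting schedule $\sigma$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ptas}
For every fixed $m$ and every $\varepsilon\in(0,1/2]$, Algorithm~\ref{alg:ptas} constructs a feasible schedule $\sigma$ for FS($m$) with $C_{max}(\sigma)\le(1+\varepsilon)\OPT$. The algorithm is deterministic, and its running time is $n^{O(\varepsilon^{-(m+1)}\log(1/\varepsilon))}$ times a polynomial in the input size.
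\end{theorem}
\begin{proof}
Feasibility follows from Lemma~\ref{lem:sound} and (P1). Consider the pair $(s,C)$ given by Lemma~\ref{lem:complete}. By Lemmas~\ref{lem:round}--\ref{lem:find} and the inequality $P\le m\OPT$,
\[
 C_{max}(\sigma)\le\OPT'+\frac{700mP}k+\frac Pk+\frac{2P}k\le\OPT+\frac{706mP}k\le(1+\varepsilon)\OPT.
\]
The loop has $O(H^2)$ iterations, and $T=O(k^{m+1}\log n)$. The running time now follows from Lemma~\ref{lem:find}.
\end{proof}

\begin{cor}
The PP-problem has a PTAS, and so does the two-machine flow shop with arbitrary job-dependent storage requirements.
\end{cor}

\begin{cor}
For any fixed number of machines, the flow shop with limited intermediate buffers has a PTAS, even if the buffer capacities are part of the input. In particular, the flow shop with blocking has a PTAS.
\end{cor}

\begin{remark}
In \cite{kononov2022}, an operation may have zero length and still has to take its turn on the machine. For $m=2$ and $\Omega_1=\infty$ this causes no difficulty. Dispose of the jobs of zero length at time $0$, and give every other zero operation a small length $\Delta$. The optimum grows by at most $n\Delta$. Indeed, take an optimal schedule and keep the order of the operations on each machine and within each job, as well as all relations ``$j$ leaves the shop no later than $j'$ enters it''. These precedence constraints are acyclic, since a cycle would contain both operations of a job and all its operations would have zero length. The earliest schedule that obeys them is longer by at most $n\Delta$. It is feasible, because jobs that are pairwise unrelated were all in the shop at some common moment of the optimal schedule.
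\end{remark}

\section{Conclusion}\label{sec:conclusion}

For any fixed number of machines, the optimal makespan of a flow shop with one storage resource can be approximated arbitrarily well in polynomial time, whatever the capacity and the storage requirements are. With two storage resources this is impossible already for two machines, unless P${}={}$NP. The degree of the polynomial in Theorem~\ref{thm:ptas} is large, so the scheme classifies the problem rather than provides a practical method. It remains open whether the running time can be reduced to a function of $\varepsilon$ times a fixed polynomial. The proofs use the freedom to reorder waiting jobs, and so they do not apply when only permutation schedules are allowed; the approximability of that variant is another open question. Finally, Theorem~\ref{thm:dp} does not depend on the flow shop, and it may be useful in other problems where rounding leaves logarithmically many item types.

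\end{document}
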